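# Penalized Synthetic Controls on Truncated Data: A Semicircle Exponent and a Sharp Consistency Threshold for Low Signal Floors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karmakar, Mukherjee and Kar bound the error of a penalized synthetic control in a factor model truncated at zero. They require every undampened mean to be at least $2\sqrt{\log(CT)}$ noise standard deviations, where $C$ and $T$ count controls and periods. We replace this requirement by a floor $a$ that may be negative. We assume that the noise has a Gaussian component of known scale, that each period is either above the floor or fully dampened, and that the post-treatment factor has bounded leverage. We also assume that the treated unit is a convex combination of many controls from its latent group, which is known or sufficiently separated from the others. A synthetic control fitted to explicitly corrected outcomes then has error $N^{-\beta/2}$ up to logarithms. Here $N$ is an effective sample size and $\beta$ is the semicircle distribution function at $\pi a/(2\sqrt{\log N})$. For non-positive or bounded floors this rate is minimax, and the threshold for consistency is $a=-(2/\pi)\sqrt{\log N}$. The lower bounds hold with one factor if the noise has an additional unknown component of polylogarithmic size, and with purely Gaussian noise in long panels with many factors.

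**Keywords:** Analytic continuation; censoring; latent structure; minimax risk; penalized estimation

## 1 Introduction

Payments, expenditures and sales recorded for individuals are non-negative, and they are often exactly zero. This is a difficulty for the synthetic control (SC) method (Abadie et al., 2010). The method relies on linearity: weights that balance the latent loadings also balance expected outcomes. After truncation at zero, the expected outcome is a strictly convex function of the latent mean, and this link breaks.

Karmakar, Mukherjee and Kar (2023), henceforth KMK, met this problem in a study of payments to physicians. They model a payment as the positive part of a factor model, plus a group-specific dampening term, plus Gaussian noise. With unit noise variance, their Theorem 1 states that weights $w$ on a screened donor pool satisfy, with probability at least $1-1/T$,

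$$|y_{bT}-\hat y_{bT}(w)|\le m_b^{-1/2}\|\mu_T\|\Big(\kappa_b\sqrt{\mathrm{Imp}(w,b)/s_b}+8\sqrt{(\log T)/s_b}\Big)+2\sqrt{\log T}.\tag{1}$$

Here $s_b$ counts the usable periods, $\mu_T$ is the post-treatment factor, and Imp is the squared imbalance. The quantities $m_b$ and $\kappa_b$ are the smallest eigenvalue and the condition number of the factors' second-moment matrix.

The bound has two limitations. It gives no rate of convergence, since Imp includes the treated unit's own noise. More importantly, KMK's assumption A1 places every undampened mean above $2\sqrt{\log(CT)}$. With high probability no undampened outcome is then truncated, so the problem is again linear.

For linear panels much more is known. Ben-Michael et al. (2021) and Hirshberg (2021) give finite-sample bounds for SC weights, Amjad et al. (2018) denoise the donors spectrally, and Yan and Wainwright (2024) obtain optimal entrywise inference. Likelihood theory for nonlinear factor models (Chen et al., 2021, Wang, 2022) works with a specified likelihood, bounded parameters and a fixed number of strong factors. Local methods (Feng, 2020) use a low-dimensional latent variable. To our knowledge, none of this work determines how much truncation an SC analysis can tolerate.

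### 1.1 Synthetic controls when truncation binds

We allow undampened means to be as low as a floor $a$, and we put no upper bound on them. Our contributions are as follows.

1. We construct an explicit function of a truncated observation that is nearly unbiased for its latent mean on the whole half-line $[a,\infty)$ (Lemma 1).
2. We extend (1) to corrected outcomes, without A1 and without the condition number (Theorem 1). Under a convex hull condition, and with every period either above the floor or fully dampened, this gives the rate $N^{-\beta/2}$ up to a logarithm (Theorem 2). Lemma 2 recovers the latent group under a separation condition.
3. We prove matching lower bounds for non-positive or bounded floors, in the two model classes named in the abstract (Theorem 3). In these classes any fixed floor gives the rate $N^{-1/4+o(1)}$. Consistency is lost only at $-(2/\pi)\sqrt{\log N}$, where almost all outcomes may be zero.

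Several ingredients come from elsewhere. Transforming censored responses before averaging is an established device (Fan and Gijbels, 1994). Our balancing argument follows Abadie et al. (2010), and our spectral step follows Chatterjee (2015) and Amjad et al. (2018). Donoho and Liu (1991) and Polyanskiy and Wu (2019) show that a modulus of continuity governs the estimation of linear functionals, and the latter evaluate such moduli by complex analysis in other models. Our continuation formula uses Carleman's idea of a quenching function (Aizenberg, 1993); see Batenkov et al. (2018) for a related extrapolation problem. The new part is the explicit solution for the truncated Gaussian kernel, which supplies both the estimator and the least favorable priors.

### 1.2 Organization of the paper

Section 2 presents the model, the method and its risk properties. Section 3 discusses what remains open. All proofs are in the supplement.

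## 2 Methodology

### 2.1 Set-up and notations

There are $C$ controls and a unit $b$ that is treated between times $T-1$ and $T$. Write $x_+=\max(x,0)$. The untreated outcomes are

$$y_{it}=(\theta_{it}+u_{it}+\xi_{it})_+,\qquad \theta_{it}=\phi_i'\mu_t+\delta_{it}.\tag{2}$$

The loadings $\phi_i\in\mathbb R^K$, the factors $\mu_t\in\mathbb R^K$ and the dampening terms $\delta_{it}\le0$ are deterministic. The $\xi_{it}$ are standard normal; that is, the Gaussian scale is known and is our unit of measurement. The $u_{it}$ have mean zero, satisfy $|u_{it}|\le U$, and otherwise have arbitrary unknown laws. All noise variables are independent. KMK's Gaussian model is the case $U=0$.

We observe every $y_{it}$ except $y_{bT}$. Our target is $y^*=(\theta_{bT})_+$, which is the median of $y_{bT}$ when $U=0$. Any estimate satisfies

$$|y_{bT}-\hat y|\le|u_{bT}+\xi_{bT}|+|\hat y-y^*|,\tag{3}$$

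and the first term on the right is independent of the data.

Let $\mathcal C_b$ be the set of controls with the same dampening sequence as $b$. Put $J=|\mathcal C_b|$, and let $\mathcal W$ be the simplex of weights on $\mathcal C_b$. We treat $\mathcal C_b$ as known until Lemma 2. We write $\|\cdot\|$ for the Euclidean or operator norm, $\varphi$ for the standard normal density, and $\lesssim$ for inequality up to an absolute constant. Set $\gamma=2\sqrt{\log(CT)}$.

### 2.2 Proposed corrected synthetic control method

Call $g(z)=\{z+k(z)\}I\{z>0\}$ an *$(a,S,\eta)$-correction* if $|k|\le S$ and

$$|E\,g(\theta+\xi)-\theta|\le\eta\quad\text{for all }\theta\ge a,\qquad \xi\sim N(0,1).$$

Since $g(z)=g(z_+)$, a correction can be applied to truncated data.

Put $X_{it}=g(y_{it})$. Let $X_b\in\mathbb R^{T-1}$ hold the treated unit's pre-treatment values, and let the $(T-1)\times J$ matrix $\mathbf X$ hold those of $\mathcal C_b$. Define

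$$\omega=1+U+S,\qquad \tau=6\omega\sqrt{T+J}.$$

Let $P$ project onto the left singular vectors of $\mathbf X$ whose singular values exceed $2\tau$. Our estimate is $\hat y(\hat w)$, where

$$\hat y(w)=\Big(\sum_cw_cX_{cT}\Big)_+,\qquad \hat w\in\arg\min_{w\in\mathcal W}\big\{\|P(X_b-\mathbf Xw)\|+3\tau\|w\|\big\}.\tag{4}$$

This is a convex program.

### 2.3 Risk properties and the role of the correction

**Assumptions.** Call a cell $(i,t)$ *active* if $\theta_{it}+u_{it}\ge a$ almost surely, and *silent* if $\theta_{it}+u_{it}\le-\gamma$ almost surely. A period is active (silent) if all of its cells in $\mathcal C_b\cup\{b\}$ are. Let $\mathcal A$ be the set of active pre-treatment periods; the estimator does not use $\mathcal A$. Define the leverage

$$\ell=\min\Big\{\sqrt T\,\|\alpha\|:\ \sum_{t\in\mathcal A}\alpha_t\mu_t=\mu_T\Big\}.$$

**B1.** Period $T$ is active or silent, and $\ell<\infty$.

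**B2.** Every pre-treatment period is active or silent.

**B3.** $\phi_b=\sum_cv_c\phi_c$ for some $v\in\mathcal W$ with $\|v\|^2\le1/n$.

Under KMK's assumptions A1 and A3, with $a=\gamma/2$, every undampened period is active and period $T$ is active or silent. B2 and B3 are additional conditions, which we use to obtain a vanishing rate.

**The correction.** Let $F$ be the semicircle distribution function,

$$F(q)=\frac12+\frac{\arcsin q+q\sqrt{1-q^2}}{\pi}\qquad(|q|\le1),$$

with $F=0$ below $-1$ and $F=1$ above $1$. It is $(2/\pi)$-Lipschitz, and $F(-q)=1-F(q)$.

**Lemma 1.** *Let $R\ge1$, $a\ge-3R$ and $\beta=F(\pi a/(2R))$. There is an explicit $(a,S,\eta)$-correction with*

$$S=7e^{(1-\beta)R^2/2},\qquad \eta=4Re^{-\beta R^2/2}.$$

*Moreover, $|k(z)|\le S\,\mathrm{sech}^2(\pi z/(2R))$ for all $z>0$.*

**Risk analysis.** Our first theorem is the counterpart of (1). It allows arbitrary pre-treatment dampening.

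**Theorem 1.** *Assume B1 and use any $(a,S,\eta)$-correction. Let $w\in\mathcal W$ be any function of the pre-treatment data. With probability at least $1-9/T^2$, for all $v\in\mathcal W$,*

$$|\hat y(w)-y^*|\le\frac{\ell}{\sqrt T}\big\{\min(I_1,I_2)+3\omega\gamma\big\}+(2\ell+1)\eta+\omega\gamma\|w\|,\tag{5}$$

*where $I_1$ is the norm of $X_b-\mathbf Xw$ restricted to $\mathcal A$, and*

$$I_2=\|P(X_b-\mathbf Xw)\|+\|EX_b-(E\mathbf X)v\|+3\tau(\|w\|+\|v\|).$$

In KMK's setting we may take $k=0$, so that $\omega=1$ and $\eta\le(CT)^{-1/2}$. With $s_b$ and $m_b$ computed over $\mathcal A$, we have $\ell/\sqrt T\le(s_bm_b)^{-1/2}\|\mu_T\|$. The branch $I_1$ then gives the imbalance term of (1) without $\kappa_b$. The branch $I_2$ discards most of the treated unit's noise, and this yields a rate.

**Theorem 2.** *Assume B1–B3, and let*

$$3\le N\le\min\Big\{n,\frac{T}{K+J/n}\Big\},\qquad a>-\frac2\pi\sqrt{\log N}.$$

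*Use the correction of Lemma 1 with $R=\sqrt{\log N}$. With probability at least $1-10/T^2$,*

$$|\hat y(\hat w)-y^*|\lesssim(1+U)(1+\ell)\log(CT)\,N^{-\beta/2},\qquad\beta=F\Big(\frac{\pi a}{2\sqrt{\log N}}\Big).\tag{6}$$

The root-$N$ rate thus holds from $a=(2/\pi)\sqrt{\log N}$ onwards, which is less than a third of the floor in A1. When $U=0$ and $T\ge16$, (3) shows that $|y_{bT}-\hat y(\hat w)|$ is at most $\sqrt{2\log T}$ plus the bound (6), with probability at least $1-1/T$.

**Recovering the latent group.** When zeros arise only from dampening, matching zero patterns identifies the group, as in KMK. With a low floor an isolated zero is no longer decisive. We therefore ask that groups differ in a small fraction of the periods.

**Lemma 2.** *Let $T\ge9$, $R^2=\frac12\log T$, $a>-2R/\pi$ and $\rho=T^{-F(\pi a/(2R))/4}$. Assume B2, and assume that every pre-treatment cell of every control is active or silent. Let $\tilde g$ be the correction of Lemma 1 for the floor $a-1/R$, and put*

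$$\chi_{it}=R\{\tilde g(y_{it})-\tilde g(y_{it}-1/R)\},\qquad d_c=\frac1T\sum_{t<T}(\chi_{bt}+\chi_{ct}-2\chi_{bt}\chi_{ct}).$$

*There is an absolute constant $c_0$ with the following property. If each control outside $\mathcal C_b$ differs from $b$ in its active or silent status in more than $2c_0\gamma^4\rho T$ pre-treatment periods, then $\{c:d_c\le c_0\gamma^4\rho\}=\mathcal C_b$ with probability at least $1-2/T^2$.*

For a fixed floor, $\rho=T^{-1/8+o(1)}$. When Lemma 2 applies, Theorems 1 and 2 hold for the estimated pool, with $2/T^2$ added to the failure probability.

**Lower bounds.** Consider the models (2) with no dampening, $C\le2n$, all cells active, $\ell\le2$, and B3. We use two subclasses, and Theorem 2 applies to both with the stated $N$.

- Class I (one factor): $K=1$, $N=\min(n,T/3)$ and $U=14(\log N)^{3/2}$.
- Class II (Gaussian noise): $U=0$, $K=N=n$ and $T\ge n(n+2)$.

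**Theorem 3.** *There are absolute constants $c_1>0$ and $N_0$ such that, in either class, every estimator satisfies $\sup\Pr(|\hat y-y^*|\ge r_N)\ge1/4$ in the following cases. The supremum is over the class.*

*(a) $N\ge N_0$, $-\frac2\pi\sqrt{\log N}\le a\le0.4\sqrt{\log N}$, and*

$$r_N=\frac{c_1}{(\log N)^{5}}\exp\Big\{-\frac{R_1^2}{2}F\Big(\frac{\pi a}{2R_1}\Big)\Big\},\qquad R_1^2=\log N+\frac{a_+^2}{2}.$$

*(b) $0<\epsilon\le1$, $a\le-(1+\epsilon)\frac2\pi\sqrt{\log N}$, $N$ is sufficiently large given $\epsilon$, and $r_N=c_1\epsilon\sqrt{\log N}$.*

For $a\le0$, the bound in (a) equals $c_1(\log N)^{-5}N^{-\beta/2}$ and matches (6). The table summarizes the minimax error in both classes, with $q=\pi a/(2\sqrt{\log N})$. Rates are given up to powers of $\log(CT)$.

| Floor | Minimax error |
|---|---|
| fixed $q<-1$ | does not tend to zero |
| $-1<q\le0$ | $N^{-F(q)/2}$ |
| fixed $a$ of either sign | $N^{-1/4}\exp(-\tfrac a2\sqrt{\log N})$ |
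| $0<q<1$ | at most $N^{-F(q)/2}$ |
| $q\ge1$, including KMK's floor | at most $N^{-1/2}$ |

The third row uses $F(q)=\frac12+2q/\pi+O(|q|^3)$.

## 3 Discussion

Synthetic controls can remain consistent when truncation affects most observations. In the two classes above, the cost at any fixed floor is a halving of the exponent. Our method requires the Gaussian scale, a valid floor, a bound $U$ and a valid $N$, and we have not studied adaptation to these inputs.

Two questions remain open. First, our bounds do not match for $0<q<1$. They place the onset of the root-$N$ rate between $a=0.4\sqrt{\log N}$ and $a=(2/\pi)\sqrt{\log N}$. Second, when $K$ is fixed and the noise is exactly Gaussian, Theorem 2 applies but Theorem 3 does not. Likelihood methods may be faster in that case.

## References

Abadie, A., A. Diamond, and J. Hainmueller (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association 105*, 493–505.

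Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis*. Kluwer.

Amjad, M., D. Shah, and D. Shen (2018). Robust synthetic control. *Journal of Machine Learning Research 19*(22), 1–51.

Batenkov, D., L. Demanet, and H. N. Mhaskar (2018). Stable soft extrapolation of entire functions. arXiv:1806.09749.

Ben-Michael, E., A. Feller, and J. Rothstein (2021). The augmented synthetic control method. *Journal of the American Statistical Association 116*, 1789–1803.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics 43*, 177–214.

Chen, M., I. Fernández-Val, and M. Weidner (2021). Nonlinear factor models for network and panel data. *Journal of Econometrics 220*, 296–324.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics 19*, 633–667.

Fan, J. and I. Gijbels (1994). Censored regression: Local linear approximations and their applications. *Journal of the American Statistical Association 89*, 560–570.

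Feng, Y. (2020). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

Hirshberg, D. A. (2021). Least squares with error in variables. arXiv:2104.08931.

Karmakar, B., G. Mukherjee, and W. Kar (2023). Using penalized synthetic controls on truncated data: A case study on effect of marijuana legalization on direct payments to physicians by opioid manufacturers. Manuscript.

Polubarinova-Kochina, P. Ya. (1962). *Theory of Ground Water Movement*. Princeton University Press.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Wang, F. (2022). Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. *Journal of Econometrics 229*, 180–200.

Yan, Y. and M. J. Wainwright (2024). Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv:2401.13665.

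# Supplement

## S1 Proofs of the upper bounds

**Proof of Lemma 1.** Put $q=\pi a/(2R)$. If $q\le-1$, then $k=0$ works, since its bias is at most $3R+1\le\eta$. If $q>1$, use the correction for $q=1$. So assume $-1<q\le1$.

The bias of $g$ is

$$\int_0^\infty k(z)\varphi(z-\theta)\,dz-\int_{-\infty}^0x\varphi(x-\theta)\,dx.\tag{S1}$$

We will express $\varphi(x-\theta)$ at $x<0$ approximately through its values at $z>0$, with coefficients that do not depend on $\theta$.

Let $A=R(1+q)/2>0$ and $B=R(1-q)/2\ge0$, so that $A+B=R$ and $A-B=\pi a/2$. On $\operatorname{Re}s>0$, the principal branch of $\arctan s$ is analytic with real part in $(0,\pi/2)$. Define there

$$H=As-\frac Bs,\qquad \zeta=-\frac2\pi(H\arctan s+B),$$

$$\Psi=-\frac{R^2}2-\frac1\pi\Big\{(H^2-R^2)\arctan s+A^2s-\frac{B^2}s\Big\}.$$

These functions were found by the hodograph method for free boundary problems (Polubarinova-Kochina, 1962). We verify directly every property that we use. Differentiation and the identity $(A^2+B^2/s^2)(1+s^2)=H^2+R^2$ give $\Psi'=H\zeta'$.

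*Step 1: the positive axis.* For $s>0$,

$$-\zeta(s)=\frac2\pi\Big\{As\arctan s+B\Big(1-\frac{\arctan s}s\Big)\Big\}.$$

This increases from $0$ to $\infty$ and is at most $2Rs^2/\pi$. We may therefore use $x=\zeta(s)\in(-\infty,0)$ as the variable. With $x_0=2B/\pi$,

$$\frac{d\Psi}{dx}=H=-\frac{\pi}{2\arctan s}(x+x_0).$$

So $\Psi$ is largest at $x=-x_0$, where $s=\sqrt{B/A}$ (a limit if $B=0$). There $H=0$ and $\arctan s=\frac12\arccos q$, which gives

$$\Psi=-\frac{R^2}{2}\Big\{1-\frac{\arccos q}\pi+\frac{q\sqrt{1-q^2}}\pi\Big\}=-\frac{\beta R^2}2 .$$

Since $\pi/(2\arctan s)>1$, it follows that $\Psi\le-\beta R^2/2-(x+x_0)^2/2$. Using $\sqrt{2\pi}\,x_0+2\le4R$, we obtain

$$\int_{-\infty}^0e^\Psi dx\le\sqrt{2\pi}\,e^{-\beta R^2/2},\qquad\int_{-\infty}^0|x|e^\Psi dx\le4Re^{-\beta R^2/2}.\tag{S2}$$

*Step 2: the imaginary axis.* Take boundary values at $s=ir$ with $r>0$. Then $H=ip$, where $p=Ar+B/r$.

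For $r<1$ we have $\arctan s=i\operatorname{artanh}r$. Hence $\operatorname{Re}\Psi=-R^2/2$, and $\zeta(ir)$ is the real number

$$z(r)=\frac2\pi(p\operatorname{artanh}r-B)=\frac2\pi\sum_{j\ge1}\Big(\frac A{2j-1}+\frac B{2j+1}\Big)r^{2j}.$$

Thus $z$ maps $(0,1)$ increasingly onto $(0,\infty)$. Termwise comparison gives

$$z'(r)\ge\frac{4R}{3\pi}\,\frac r{1-r^2},\qquad z(r)\le\frac{2R}\pi\operatorname{artanh}r.\tag{S3}$$

For $r>1$ we have $\operatorname{Re}\arctan s=\pi/2$. Hence $\operatorname{Im}\zeta=-p$ and $\operatorname{Re}\Psi=p^2/2$.

*Step 3: a bounded analytic function.* Fix $\theta\ge a$ and let

$$f(s)=\frac s{1+s}\,\varphi(\zeta(s)-\theta)\,e^{-\Psi(s)}.$$

We always have $|f|\le\varphi(0)\exp\{(\operatorname{Im}\zeta)^2/2-\operatorname{Re}\Psi\}$. By Step 2 and conjugate symmetry, $|f(ir)|\le\varphi(0)$ for $|r|>1$.

We claim that $f$ is bounded on the right half-plane. Only the points $0$, $\pm i$ and $\infty$ need checking. At $0$ the singularities of $\zeta$ and $\Psi$ are removable. Near $\pm i$ we have $H=\pm iR+O(|s\mp i|)$, while $\arctan s$ grows logarithmically and has bounded real part. So $\operatorname{Im}\zeta$ and $\operatorname{Re}\Psi$ stay bounded there.

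At infinity, $\arctan s=\pi/2-1/s+O(|s|^{-3})$. This gives $\zeta=-H+a+O(|s|^{-2})$ and $\Psi=-H^2/2+O(|s|^{-1})$. Therefore

$$-\tfrac12(\zeta-\theta)^2-\Psi=-(\theta-a)As-\tfrac12(\theta-a)^2+O(|s|^{-1}).$$

The real part is bounded above because $\theta\ge a$. This proves the claim.

*Step 4: the continuation formula.* The Poisson formula for bounded analytic functions gives, for $s>0$ and $x=\zeta(s)$,

$$\varphi(x-\theta)=\frac{2(1+s)e^{\Psi(s)}}\pi\int_0^\infty\frac{\operatorname{Re}f(ir)}{s^2+r^2}\,dr.$$

The range $r>1$ contributes at most $\frac2\pi\varphi(0)(1+s)s^{-1}\arctan(s)\,e^{\Psi(s)}\le e^{\Psi(s)}$ in absolute value. On $r<1$, change variables to $z=z(r)$. We get

$$\Big|\varphi(x-\theta)-\int_0^\infty\kappa_x(z)\varphi(z-\theta)\,dz\Big|\le e^{\Psi(s)},\tag{S4}$$

where

$$\kappa_x(z(r))=\frac{2(1+s)e^{\Psi(s)}}{\pi(s^2+r^2)z'(r)}\operatorname{Re}\Big\{\frac{ir}{1+ir}e^{-\Psi(ir)}\Big\}.$$

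*Step 5: the correction.* Set $k(z)=\int_{-\infty}^0x\,\kappa_x(z)\,dx$. By (S3),

$$|\kappa_x(z(r))|\le\frac{3(1+s)}{2Rs^2}(1-r^2)e^{\Psi(s)+R^2/2}.$$

By Step 1, $|x|(1+s)/s^2\le|x|\{1/2+3/(2s^2)\}\le|x|/2+3R/\pi$. Then (S2) yields

$$|k(z(r))|\le\frac32\Big(2+\frac{3\sqrt{2\pi}}\pi\Big)(1-r^2)e^{(1-\beta)R^2/2}\le S(1-r^2).$$

By (S3), $1-r^2\le\mathrm{sech}^2(\pi z(r)/(2R))$. Finally, multiply (S4) by $|x|$ and integrate. Fubini's theorem and (S2) bound (S1) in absolute value by $\eta$. ∎

**Proof of Theorem 1.** If period $T$ is silent, then $y^*=0$. Also all $y_{cT}$ with $c\in\mathcal C_b$ vanish, except with probability $Ce^{-\gamma^2/2}\le T^{-2}$, and then the error is zero. So assume that period $T$ is active.

Let $e_{it}=X_{it}-EX_{it}$. Dropping subscripts, this is the sum of $y-E(y\mid u)$, $E(y\mid u)-Ey$ and the centered version of $k(y)I\{y>0\}$. The first term is sub-Gaussian with parameter $1$, by Gaussian concentration. The other two range over intervals of length at most $2U$ and $2S$. Hoeffding's lemma and Hölder's inequality give $E\exp(\lambda e_{it})\le\exp(\lambda^2\omega^2/2)$ for all real $\lambda$. On active cells, conditioning on $u_{it}$ gives $|EX_{it}-\theta_{it}|\le\eta$.

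Let $e_i=(e_{it})_{t<T}$ and $\mathbf E=\mathbf X-E\mathbf X$. Using $1/4$-nets of the two unit spheres,

$$\Pr(\|\mathbf E\|>\tau)\le9^{T+J}e^{-9(T+J)/2}\le T^{-2}.$$

Let $\alpha$ attain $\ell$, and extend it by zero outside $\mathcal A$. Then $\|\alpha\|=\ell/\sqrt T$ and $\|\alpha\|_1\le\ell$. Consider the $J+3$ inequalities

$$|\alpha'e_i|\le\omega\gamma\|\alpha\|\ \ (i\in\mathcal C_b\cup\{b\}),\qquad|\alpha'(I-P)e_b|\le\omega\gamma\|\alpha\|,\qquad\Big|\sum_cw_ce_{cT}\Big|\le\omega\gamma\|w\|.$$

The projection $P$ is independent of $e_b$, and $w$ is independent of period $T$. So each inequality fails with probability at most $2(CT)^{-2}$. With probability at least $1-9/T^2$ they all hold and $\|\mathbf E\|\le\tau$. We work on this event.

The dampening terms cancel because the weights sum to one on $\mathcal C_b$. Hence

$$\theta_{bT}-\sum_cw_c\theta_{cT}=\sum_{t\in\mathcal A}\alpha_t\Big(\theta_{bt}-\sum_cw_c\theta_{ct}\Big).$$

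Replace each $\theta$ by the corresponding $X$. Since the positive part is 1-Lipschitz,

$$|\hat y(w)-y^*|\le|\alpha'(X_b-\mathbf Xw)|+2\omega\gamma\|\alpha\|+(2\ell+1)\eta+\omega\gamma\|w\|.$$

The first term is at most $\|\alpha\|I_1$. For the other branch, write

$$X_b-\mathbf Xw=P(X_b-\mathbf Xw)+(I-P)\big\{EX_b-(E\mathbf X)v+e_b-\mathbf Ev+\mathbf X(v-w)\big\}.$$

Since $\|(I-P)\mathbf X\|\le2\tau$, the first term is also at most $\|\alpha\|(I_2+\omega\gamma)$. ∎

**Proof of Theorem 2.** Here $S=7N^{(1-\beta)/2}$ and $\eta=4RN^{-\beta/2}$. The case of a silent period $T$ is as before. Otherwise we work on the event of the preceding proof, with $w=\hat w$.

On a silent cell, $|EX_{it}|\le(1+S)e^{-\gamma^2/2}\le\eta$, because $3\le N\le T$. Let $\mathbf M$ have entries $\theta_{ct}$ in active periods and zero in silent ones. Its rank is at most $K+1$. By B2, $E\mathbf X=\mathbf M+\mathbf D$, where the entries of $\mathbf D$ are at most $\eta$ in absolute value. Likewise, for the $v$ of B3,

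$$\|EX_b-(E\mathbf X)v\|\le2\eta\sqrt T.$$

Let $d$ be the rank of $P$. If $d>K+1$, Weyl's inequality shows that $\mathbf D$ has at least $d-K-1$ singular values above $\tau$. Its squared Frobenius norm is at most $\eta^2TJ$, so

$$d\le K+1+\eta^2TJ/\tau^2\le K+1+\eta^2T/\omega^2.$$

Condition on the controls and take a $1/2$-net, of size at most $5^d$, of the unit sphere in the range of $P$. This gives $\|Pe_b\|\le2\omega\sqrt{4d+\gamma^2}$, except with probability $T^{-2}$.

Let $\mathcal L$ be the objective in (4), and put $Q=\eta+\omega\gamma N^{-1/2}$. We have $K\le T/N$ and $(T+J)/n\le2T/N$. Therefore

$$\mathcal L(\hat w)\le\mathcal L(v)\le2\eta\sqrt T+\|Pe_b\|+4\tau\|v\|\lesssim\sqrt T\,Q.$$

It follows that $I_2\lesssim\sqrt TQ$ and $\omega\|\hat w\|\lesssim Q$. So (5) bounds the error by a constant times $(\ell+\gamma)Q$. Since $R\le\gamma$, we have $Q\lesssim(1+U)\gamma N^{-\beta/2}$, and (6) follows. ∎

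**Proof of Lemma 2.** Lowering the floor by $1/R$ changes $\beta$ by at most $R^{-2}$. So the constants of $\tilde g$ satisfy $S\lesssim T^{1/4}\rho$ and $\eta\lesssim R\rho$. As $T^{1/4}\rho\ge1$, we get $|\chi_{it}|\lesssim RT^{1/4}\rho$.

On an active cell, $|E\chi_{it}-1|\le2R\eta\lesssim R^2\rho$. On a silent cell, $\chi_{it}=0$ except with probability $T^{-2}$, so $|E\chi_{it}|\lesssim R^2\rho$.

By independence, each summand of $d_c$ has mean within $O(R^4\rho)$ of the indicator that $b$ and $c$ differ in status. The summands are independent and bounded by $O(R^2T^{1/2}\rho^2)$. Hoeffding's inequality gives $|d_c-Ed_c|\lesssim\gamma R^2\rho^2$ for all $c$, except with probability $2Ce^{-\gamma^2/2}\le2/T^2$.

Thus, for a suitable $c_0$, every $d_c$ is within $c_0\gamma^4\rho$ of the number of differing periods divided by $T$. By B2, that number is zero for $c\in\mathcal C_b$. ∎

## S2 Proof of the lower bounds

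The least favorable priors for the floor $a$ come from the correction for the reflected floor, which is roughly $-a$. The exponents match because $F(-q)=1-F(q)$.

**Lemma S1.** *Let $R$ exceed a large absolute constant, and let $|a|\le2R$, $0<h\le R/3$ and $0<\lambda\le1$. Let $S$ be the constant of Lemma 1 for the floor $-a-3h$, and put $V=2h^2+6RS$ and $W=4R^3$. There are laws $\pi_\pm$ on $[a,a+W]$, with positive means $\bar\theta_\pm$, such that*

$$G:=\bar\theta_+-\bar\theta_-=\lambda h^3/V.$$

*The two laws of $(\theta+\xi)_+$, with $\theta\sim\pi_\pm$ independent of $\xi$, have squared Hellinger distance*

$$\mathcal H^2\lesssim\lambda^2R^{11}\exp(-R^2+a_+^2/2).$$

**Proof.** Take the correction $g$ for the floor $-a-3h$, and set its $k$ to zero beyond $R^3$. This adds at most $4Se^{-\pi R^2}\le\eta$ to the bias. Write $\nabla g(z)=g(z)-g(z-h)$, and define $\nu(\theta)=\nabla^3g(\theta-a)$.

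The function $\nabla^2z_+$ is a triangle of area $h^2$ supported on $[0,2h]$. The function $\nabla^3(kI\{z>0\})$ has zero integral and zero first moment, and $\|k\|_1\le2RS/\pi$. Hence $\nu$ is supported in $[a,a+2R^3]$, and

$$\int\nu=0,\qquad\int\theta\,\nu(\theta)\,d\theta=-h^3,\qquad\|\nu\|_1\le V.$$

We also have

$$(\nu*\varphi)(z)=\sum_{j=0}^3(-1)^j\binom3jE\,g(z-a-jh+\xi).$$

For $z\ge0$, every $z-a-jh$ is at least $-a-3h$. Third differences of linear functions vanish, so

$$|(\nu*\varphi)(z)|\le16\eta\le2Ve^{-R^2/2}\qquad(z\ge0).\tag{S5}$$

Define the probability densities

$$\pi_0=\frac{|\nu|}{2V}+\Big(1-\frac{\|\nu\|_1}{2V}\Big)\frac{I_{[a,a+W]}}W,\qquad\pi_\pm=\pi_0\mp\frac{\lambda\nu}{2V}.$$

Each dominates half the uniform density on $[a,a+W]$, so its mean is at least $a+W/4>0$. The means of $\pi_\pm$ differ by $\lambda h^3/V$.

Before truncation, the observations have densities $p_0\mp D$, where $p_0=\pi_0*\varphi$ and $D=\lambda(\nu*\varphi)/(2V)$. Note that $|D|\le\lambda p_0$. The Hellinger integrand is at most $2D^2/p_0$, and the analogous bound holds for the atom at zero. We treat three regions.

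*The interval $(0,a+W]$.* The uniform component gives $p_0\gtrsim R^{-4}e^{-a_+^2/2}$ here. By (S5), $|D|\le\lambda e^{-R^2/2}$. The contribution is $\lesssim\lambda^2R^7e^{-R^2+a_+^2/2}$.

*The tail $(a+W,\infty)$.* The support of $\nu$ gives $\int_{a+W}^\infty|D|\le\lambda e^{-2R^6}$. Since $D^2/p_0\le\lambda|D|$, the contribution is at most $2\lambda^2e^{-2R^6}$.

*The atom at zero.* Under $\pi_0$ its mass is at least $(2WR)^{-1}\Pr(\xi\le-a_+-1/R)\gtrsim R^{-5}e^{-a_+^2/2}$. Since $\int D=0$, this mass is perturbed by $|\int_0^\infty D|\lesssim\lambda R^3e^{-R^2/2}$. The contribution is $\lesssim\lambda^2R^{11}e^{-R^2+a_+^2/2}$. ∎

**Proof of Theorem 3.** We first choose the parameters of Lemma S1.

For (a), take $R=R_1$, $h=1/R$ and $\lambda=R^{-6}$. Then $\mathcal H^2\lesssim1/(RN)$. By the symmetry and the Lipschitz property of $F$,

$$S=7\exp\Big\{\frac{R^2}2F\Big(\frac{\pi(a+3h)}{2R}\Big)\Big\}\lesssim\exp\Big\{\frac{R^2}2F\Big(\frac{\pi a}{2R}\Big)\Big\}.$$

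As $G\gtrsim R^{-10}/S$, we get $G\ge4r_N$ when $c_1$ is small enough. Also $R^2\le1.08\log N$ and $F(0.2\pi)<0.88$, so $G\ge N^{-0.48}$ for large $N$.

For (b), lowering the floor enlarges the class, so we may assume $a=-(1+\epsilon)\frac2\pi\sqrt{\log N}$. Take

$$R=(1+\epsilon/2)\sqrt{\log N},\qquad h=\epsilon\sqrt{\log N}/(3\pi),\qquad\lambda=1.$$

Then $-a-3h=2R/\pi$, so $S=7$. For large $N$ we have $G\ge h/3\ge4r_N$, while $\mathcal H^2\lesssim R^{11}N^{-1-\epsilon}$.

In both cases, $N\mathcal H^2\to0$, $G\ge N^{-0.48}$ and $W\le14(\log N)^{3/2}$. We now embed $\pi_\pm$ in each class. Any $u_{it}$ that is not specified is zero.

*Class I with $n\le T/3$.* Take $C=n$, all $\phi_i=1$, and $\mu_t=a+W$ for $t<T$. Under the two hypotheses, let $\mu_T=\bar\theta_\pm$ and $\bar\theta_\pm+u_{cT}\sim\pi_\pm$ for every control. Only the controls' $n$ final outcomes have different laws, and $y^*=\bar\theta_\pm$.

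*Class I with $n>T/3$.* Take all $\mu_t=1$. Use $n$ controls with loading $\bar\theta_+$ and $n$ with loading $\bar\theta_-$. Under the two hypotheses, let $\phi_b=\bar\theta_\pm$ and $\bar\theta_\pm+u_{bt}\sim\pi_\pm$ for $t<T$. Only these $T-1$ outcomes have different laws, and again $y^*=\bar\theta_\pm$.

In both constructions all cells are active and $\ell^2\le T/(T-1)$. B3 holds with uniform weights on $n$ controls.

*Class II.* Take $C=n$. Let the $\phi_c$ be the coordinate vectors of $\mathbb R^n$, and let $\phi_b$ be their average, so that B3 holds. Put $\mu_t=M(\mathbf 1+\phi_t)$ for $t\le n$, and $\mu_t=M\mathbf 1$ for $n<t<T$. For $M$ large enough, all cells are active and $\ell\le2$ whenever $\mu_T\in[a,a+W]^n$. Give $\mu_T$ the prior $\pi_\pm^{\otimes n}$. The two marginal laws of the data differ only in the controls' $n$ final outcomes. By Chebyshev's inequality, $|y^*-\bar\theta_\pm|\le G/4$ except with probability $16W^2/(nG^2)\to0$.

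In every construction, the two laws of the data differ in at most $3N$ independent coordinates. Their total variation distance is therefore at most $(3N\mathcal H^2)^{1/2}\to0$. Test the two hypotheses by choosing whichever of $\bar\theta_\pm$ is closer to $\hat y$. This test is correct whenever $|\hat y-y^*|<G/4$ and $|y^*-\bar\theta_\pm|\le G/4$. Any test has average error probability at least $1/2-o(1)$. Hence $\sup\Pr(|\hat y-y^*|\ge G/4)\ge1/4$ for large $N$. ∎
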